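# Empirical Coordination with Multiple Descriptions at High Fidelity: Converses and a Three-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mylonakis, Stavrou and Skoglund gave a Zhang–Berger inner bound for empirical coordination with two descriptions. We determine the coordination region for all finite alphabets, up to $O(\Delta^{3/2})$ in each rate, where $\Delta$ is the larger side threshold. For strictly positive targets and small side thresholds we determine it exactly, provided that the side thresholds are equal or a rank condition holds. A new single-letter outer bound shows that the exponent $3/2$ cannot be improved in general. For every binary source and small equal side thresholds, perfect central coordination costs an excess rate of $0$, $\Theta(\Delta^2)$ or $\Theta(\Delta^{3/2})$, and the zeros of the target decide which.

## I. Introduction

A node that coordinates its actions with a source over two unreliable links should do well when one message arrives and better when both do. Each link must carry at least the point-to-point rate for its own accuracy. We ask how much more is needed for the two messages together to give perfect coordination.

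The multiple description problem was formalized by Wolf, Wyner and Ziv [2]. Its standard inner bounds are due to El Gamal and Cover [3] and to Zhang and Berger [4]. Exact solutions are known for quadratic Gaussian sources [5], without excess sum rate [6], and when one side decoder recovers a function of the source [7]. The case of no excess marginal rate was studied in [8]. Song, Shao and Chen [9] gave a general sum-rate converse using an auxiliary remote source, an idea that goes back to [5]. Recently, Brolin, Chen and Liu [10] showed that the Zhang–Berger region is tight for a class of list reconstruction problems but not in general.

Empirical coordination was introduced in [11]. Its version with a fidelity criterion was developed in [12], [13]. Mylonakis, Stavrou and Skoglund [1] extended that version to two descriptions. Their main result, Theorem 2 of [1], is an inner bound of Zhang–Berger type, with no converse. In view of [10], its optimality cannot be taken for granted.

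In this work, we turn that inner bound into a characterization at high fidelity, with four main results.

1. For strictly positive targets and small side thresholds, the point-to-point rates are necessary and sufficient. This requires equal side thresholds or a rank condition (Theorem 1).
2. For every target, those rates describe the region to within $O(\Delta^{3/2})$ (Theorem 2).
3. A new outer bound, valid at all thresholds, shows that this order is attained (Theorems 3 and 4).
4. For the uniform binary source with Hamming side distortions $\Delta\to0$ and lossless central reconstruction, the excess sum rate lies between $(2-o(1))\Delta^{3/2}$ and $(2\sqrt2+o(1))\Delta^{3/2}$ (Theorem 5). The remote-source bound gives only $O(\Delta^2)$ here, and we know of no earlier converse of the correct order.

The outer bound uses a second source sequence with the same first description. Conditionally independent copies are a classical tool [14], but ours can be kept very close to the source. We construct it by symmetric matrix scaling [15]. The estimate for it is related to the entropic form of reverse Brascamp–Lieb inequalities [16].

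## II. Definitions

The alphabets $\mathbb X,\mathbb Y$ are finite, logarithms are natural, and $h$ is the binary entropy function. The source is i.i.d. with PMF $p_0$, and the target is $p(x,y)=p_0(x)p(y|x)$.

We assume that $p_0$ and the output marginal $p_Y$ are positive. This loses nothing, since replacing an unused output symbol by a used one cannot increase the total variation from $p$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $p$ and may change from line to line.

**Definition 1 (Code and region [1]).** A code of length $n$ consists of messages $M_j=i_j(X^n)$ taking at most $e^{nR_j}$ values, $j=1,2$, and actions $Y_1^n(M_1)$, $Y_2^n(M_2)$, $Y_{12}^n(M_1,M_2)$. The region $R^I_{p_0}$ is the closure of the set of tuples $(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})$ for which, at all large $n$, some code satisfies
$$\mathbb E\|P_{X^n,Y_i^n}-p\|_{TV}\le\Delta_i,\qquad i=1,2,12.$$
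Here $P_{X^n,Y_i^n}$ is the joint type.

**Definition 2 (Point-to-point rate).** Let $N_\Delta$ be the set of PMFs $q(x,y)$ with $X$-marginal $p_0$ and $\|q-p\|_{TV}\le\Delta$. The optimal rate for a single link [13] is
$$R(\Delta)\triangleq\min_{q\in N_\Delta}I_q(X;Y).$$

**Definition 3 (Excess rate).**
$$\Gamma(\Delta_1,\Delta_2)\triangleq\inf\{R_1+R_2:(R_1,R_2,\Delta_1,\Delta_2,0)\in R^I_{p_0}\}-R(\Delta_1)-R(\Delta_2).$$

**Definition 4 (Supports and tilings).** Let $\mathbb T_x=\{y:p(x,y)>0\}$ and $\mathbb S_y=\{x:p(x,y)>0\}$. A set of output symbols is a *tiling* if its sets $\mathbb S_y$ partition $\mathbb X$, and the union of any two of them lies in $\mathbb S_{y'}$ for some $y'\in\mathbb Y$.

**Definition 5 (Admissible pair).** Channels $r(x|y)>0$ and $\Lambda(z|x,y)$, with $z\in\mathbb X$, are *admissible* if the matrix $[r(x|y)\Lambda(z|x,y)]_{x,z}$ is symmetric and positive semidefinite for every $y$.

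## III. Main Results

This section lists the results, which are proved in Section IV.

**Theorem 1.** Let $p(x,y)>0$ for all $x,y$. There is $\Delta^*>0$ with the following property. Suppose that $\Delta_1,\Delta_2\le\Delta^*$, and that either $\Delta_1=\Delta_2$ or the distinct rows $p(\cdot|x)$ are linearly independent. Then, for every $\Delta_{12}\ge0$,
$$(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})\in R^I_{p_0}\iff R_1\ge R(\Delta_1)\ \text{ and }\ R_2\ge R(\Delta_2).$$

**Theorem 2.** For every target $p$ there is $C$ such that the following holds at all thresholds, with $\Delta=\max(\Delta_1,\Delta_2)$. For a tuple to belong to $R^I_{p_0}$,

- it is necessary that $R_j\ge R(\Delta_j)$ for $j=1,2$;
- it is sufficient that $R_j\ge R(\Delta_j)+C\Delta^{3/2}$ for $j=1,2$.

**Theorem 3.** Let $(R_1,R_2,\Delta_1,\Delta_2,\Delta_{12})\in R^I_{p_0}$. There is a PMF $P$ of $X$ and $\mathbf Y=(Y_1,Y_2,Y_{12})$, with $P_{XY_i}\in N_{\Delta_i}$ for $i=1,2,12$, that has the following property. For every admissible $(r,\Lambda)$, it extends to a variable $Z\in\mathbb X$ such that $P_{ZY_1}=P_{XY_1}$ and
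$$R_1\ge H(X)+\mathbb E\log r(X|Y_1)+\mathbb E\log\frac{P(Z|X,\mathbf Y)}{\Lambda(Z|X,Y_1)},\tag{1}$$
$$R_1+R_2\ge2H(X)+\mathbb E\log\frac{r(X|Y_1)}{\Lambda(Z|X,Y_1)}-H(Z|Y_2)-H(X|Z,\mathbf Y).\tag{2}$$

**Theorem 4.** Suppose that $p(x,y)=0$ for some $(x,y)$. For all sufficiently small $\Delta>0$:

(a) $c\Delta^2\le\Gamma(\Delta,\Delta)\le C\Delta^{3/2}$.

(b) If some source symbols $a,a'$ satisfy $\mathbb T_a\cap\mathbb T_{a'}=\emptyset$ or $\mathbb T_{a'}\subsetneq\mathbb T_a$, then $\Gamma(\Delta,\Delta)\ge c\Delta^{3/2}$.

(c) If every output symbol belongs to a tiling, then $\Gamma(\Delta,\Delta)\le C\Delta^2$.

Thus, for small equal positive side thresholds, perfect central coordination is free if and only if the target has no zero. Part (b) covers every nonconstant deterministic target, and part (c) covers erasure targets with erasure probability in $(0,1)$.

**Corollary 1.** For $\mathbb X=\{0,1\}$, any finite $\mathbb Y$, and $\Delta\to0$,
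$$\Gamma(\Delta,\Delta)=\begin{cases}0,&\mathbb T_0=\mathbb T_1,\\ \Theta(\Delta^{3/2}),&\mathbb T_0,\mathbb T_1\text{ disjoint or strictly nested},\\ \Theta(\Delta^2),&\text{otherwise.}\end{cases}$$

For the target $Y=X$, the constraint $q\in N_\Delta$ reads $q(X\ne Y)\le\Delta$. The last theorem therefore concerns the classical problem with Hamming distortion.

**Theorem 5.** Let $X$ be uniform on $\{0,1\}$, with target $Y=X$.

(a) Every tuple in $R^I_{p_0}$ with $\Delta_{12}\le1/2$ satisfies, for all $0<\kappa<\lambda\le1$,
$$R_1+R_2\ge2\log2-h(\Delta_{12})+2\Delta_1\log\lambda+\Delta_2\log\kappa-\log\frac{1+\lambda^2-2\kappa\lambda}{1-\kappa}.\tag{3}$$

(b) If $0<\Delta_1\le\Delta_2$ and $\Delta_2^2/\Delta_1\to0$, then
$$2-o(1)\le\frac{\Gamma(\Delta_1,\Delta_2)}{\Delta_2\sqrt{\Delta_1}}\le2\sqrt{1+\Delta_1/\Delta_2}+o(1).$$
In particular, the ratio tends to $2$ if also $\Delta_1/\Delta_2\to0$.

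For $2\Delta_1+\Delta_2\le1/2$, letting $\lambda\downarrow\kappa$ in (3) and optimizing recovers the bound $2\log2-h(\Delta_{12})-h(2\Delta_1+\Delta_2)$ of [2].

We do not determine the constant in Theorem 5(b) when $\Delta_1=\Delta_2$. For $|\mathbb X|\ge3$, some targets with zeros satisfy neither (b) nor (c) of Theorem 4, and for them we obtain only (a).

## IV. Proofs

The auxiliary lemmas are in the Appendix. We use two reductions.

*Limit law.* For a tuple in $R^I_{p_0}$, fix a sequence of codes that approaches it. For each code, consider the law of $(X_t,\mathbf Y_t)$ at a uniformly random time $t$. Pass to a subsequence on which this law converges, and call the limit $P$. Convexity of total variation gives $P_{XY_i}\in N_{\Delta_i}$. Since $H(M_j)=nH(X)-H(X^n|M_j)$, subadditivity of entropy gives
$$R_j\ge I(X;Y_j)\ge R(\Delta_j).\tag{4}$$
This proves necessity in Theorems 1 and 2.

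*Distinct rows.* In the achievability proofs we merge source symbols with equal rows $p(\cdot|x)$. By data processing, this does not increase $R(\Delta)$. A test channel for the merged source has the same mutual informations and total variations when applied to the original source. We may therefore assume that the rows are distinct.

### A. Proof of Theorem 1

- *Setup:* Let $q_j$ attain $R(\Delta_j)$, with $q_1=q_2$ if $\Delta_1=\Delta_2$. Let $Q_j$ be the matrix $[q_j(x|y)]$ and $q_{j,Y}$ the output marginal. Take $P(u)$ and $\pi_u$ from Lemma 3, and put $e_u=\pi_u-p_Y$.

- *Test channel design:* Set $\pi_{1,u}=q_{1,Y}+e_u$. If $\Delta_1=\Delta_2$, set $\pi_{2,u}=\pi_{1,u}$. Otherwise $Q_2$ has full row rank for small $\Delta^*$, and we set
$$\pi_{2,u}=q_{2,Y}+e_u+Q_2^{\mathsf T}(Q_2Q_2^{\mathsf T})^{-1}(Q_1-Q_2)e_u.$$
In both cases $Q_1\pi_{1,u}=Q_2\pi_{2,u}$ and $\sum_uP(u)\pi_{j,u}=q_{j,Y}$. The columns of $Q_j$ sum to one, so each $\pi_{j,u}$ sums to one. Also $\pi_{j,u}\to\pi_u>0$ uniformly as $\Delta^*\to0$. For small $\Delta^*$, Definition 6 therefore gives a matched law with $P_{XY_j}=q_j$ and $\mathcal E=0$.

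- *Decoder design:* Because $p>0$, the space $\mathcal L$ of Lemma 3 consists of all matrices with zero row sums. The map $\Phi$ of our matched law takes values in $\mathcal L$ and converges to the surjective map of Lemma 3. It thus has a uniformly bounded right inverse for small $\Delta^*$. Since $p-(q_1+q_2)/2\in\mathcal L$ tends to zero, it equals $\Phi(\tau)$ for some $\tau$ with $|\tau|\le1/2$. By (15), this selector gives $P_{XY_{12}}=p$.

Lemma 1 now gives the rates $R(\Delta_1)$ and $R(\Delta_2)$. ∎

### B. Proof of Theorem 2

Sending the same description twice achieves perfect coordination at rates $R(0)$. After enlarging $C$, it therefore suffices to treat small $\Delta>0$.

- *Setup:* Let $q_j$ attain $R(\Delta_j)$ and put $d_j=q_j-p$. This matrix has zero row sums and entries at most $\Delta$ in absolute value. It is nonnegative wherever $p$ vanishes. With $\rho$ from Lemma 3, put
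$$b=\sqrt\Delta,\qquad\phi=3b/\rho,\qquad w=1-\phi-b.$$

- *Test channel design:* With probability $\phi$, use the law of Lemma 3, with its values of $U$ labelled outside $\mathbb Y$. We call this the *correcting branch*. In the remaining *main branch*, $U\in\mathbb Y$ and
$$P(u,x)=w\,p(x,u)+b\,p_0(x)p_Y(u).$$
Introduce binary flags $F_1,F_2$ with
$$P(u,x,F_j=0)=A_j(x,u)\triangleq w\,p(x,u)+d_j(x,u),$$
$$P(u,x,F_j=1)=b\,p_0(x)p_Y(u)-d_j(x,u).$$
These numbers are nonnegative for small $\Delta$.

  If $p(x,u)>0$, make the flags independent given $(u,x)$. If $p(x,u)=0$, the events $\{F_j=0\}$ have conditional probability $O(\Delta/b)$, and we make them disjoint.

  Put $Y_j=U$ if $F_j=0$. If $F_j=1$, draw $Y_j$ from $p(\cdot|X)$ with fresh randomness. Over both branches,
$$P_{XY_j}=\phi p+A_j+bp=q_j.$$

- *Decoder design:* In the main branch, put $Y_{12}=Y_1$ if $Y_1\ne U$, and $Y_{12}=Y_2$ otherwise. Then $p(X,Y_{12})>0$. Indeed, an output different from $U$ was drawn from $p(\cdot|X)$, and if $p(X,U)=0$, at least one of $Y_1,Y_2$ differs from $U$.

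  Let $\nu(x,y)=P(\text{main branch},X=x,Y_{12}=y)$. Then $(1-\phi)p-\nu\in\mathcal L$. In the main branch, $Y_{12}\ne U$ has mass at most $2b$, and the measure of $(X,U)$ is within $b$ of $(1-\phi)p$. Hence
$$\|(1-\phi)p-\nu\|_{TV}\le3b=\phi\rho.$$
By Lemma 3, the correcting branch can produce the law $p+((1-\phi)p-\nu)/\phi$. The overall law of $(X,Y_{12})$ is then exactly $p$.

- *Performance analysis:* The outputs $Y_1,Y_2$ can be dependent given $(X,U)$ only in the main branch with $p(X,U)=0$. This event has probability at most $b$. Data processing and Lemma 2(ii) give
$$I(Y_1;Y_2|X,U)\le b\cdot O(\Delta^2/b^2)=O(\Delta^{3/2}).$$

  Set $F_j=1$ in the correcting branch, and let $A_j(x|y)$ be the normalized column of $A_j$. By Lemma 2(i),
$$I(X;U|Y_j)\le\mathbb E\,D\big(P_{X|U,F_j,Y_j}\,\|\,A_j(\cdot|Y_j)\big).$$
The divergence is zero when $F_j=0$. When $F_j=1$, its first argument is $p(x|y)(1+O(\Delta/b))$. Its second argument is $p(x|y)(1+O(\Delta))$ on $\mathbb S_y$ and has mass $O(\Delta)$ elsewhere. By Lemma 2(ii), the divergence is then $O(\Delta^2/b^2+\Delta)=O(\Delta)$.

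Since $P(F_j=1)=b+\phi$, we obtain $\mathcal E=O(\Delta^{3/2})$. Lemma 1 finishes the proof. ∎

### C. Proof of Theorem 3

- *Setup:* Fix an admissible pair and one of the codes that define the limit law. Write $r^n$ and $\Lambda^n$ for the product channels given $Y_1^n$.

- *Construction of the copy:* Tensor products preserve positive semidefiniteness. For each value of $M_1$, we may therefore apply Lemma 4 to the conditional law of $X^n$, with reference PMF $r^n$ and kernel $\Lambda^n$. This gives $Z^n$ such that $(Z^n,M_1)$ has the law of $(X^n,M_1)$. In particular, $M_1=i_1(Z^n)$ almost surely. Averaging the inequality of Lemma 4 gives
$$-H(Z^n|X^n)-\mathbb E\log\Lambda^n\le-H(X^n|M_1)-\mathbb E\log r^n.$$
Equivalently,
$$H(M_1)\ge nH(X)+\mathbb E\log\frac{r^n(X^n|Y_1^n)}{\Lambda^n(Z^n|X^n,Y_1^n)}-H(Z^n|X^n).\tag{5}$$

- *The second description:* The copy determines $M_1$, and the source determines both messages. Hence
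$$H(Z^n,M_2)=H(Z^n,M_1,M_2)=H(X^n,Z^n)-H(X^n|Z^n,M_1,M_2),$$
that is,
$$H(M_2)=nH(X)+H(Z^n|X^n)-H(Z^n|M_2)-H(X^n|Z^n,M_1,M_2).\tag{6}$$

- *Single-letterization:* Let $(X,Z,\mathbf Y)$ be the symbols at a uniformly random time. Substituting $H(Z^n|X^n)\le nH(Z|X,\mathbf Y)$ in (5) gives (1) for the code. Adding (5) and (6) cancels $H(Z^n|X^n)$, and the bounds
$$H(Z^n|M_2)\le nH(Z|Y_2),\qquad H(X^n|Z^n,M_1,M_2)\le nH(X|Z,\mathbf Y)$$
give (2) for the code.

Finally, pass to a further subsequence on which the law of $(X,Z,\mathbf Y)$ converges. These laws vanish wherever $\Lambda$ does, so every term is continuous. The limit extends $P$ and satisfies $P_{ZY_1}=P_{XY_1}$. ∎

### D. Proof of Theorem 4 and Corollary 1

For the lower bounds, take $(R_1,R_2,\Delta,\Delta,0)\in R^I_{p_0}$ with limit law $P$, so that $P_{XY_{12}}=p$. Put $\gamma=R_1+R_2-2R(\Delta)$, and take $r$ from Lemma 5.

**Part (a).** The upper bound follows from Theorem 2. For the lower bound we use the remote-source argument of [5], [9]. If $Z^n$ is obtained from $X^n$ through a memoryless channel, then
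$$H(M_1)+H(M_2)\ge I(Z^n;M_1)+I(Z^n;M_2)+I(X^n;M_1,M_2|Z^n).$$
The pairs $(X_t,Z_t)$ are i.i.d., so
$$R_1+R_2\ge I(Z;Y_1)+I(Z;Y_2)+I(X;Y_{12}|Z).\tag{7}$$

Let $Z=X$ with probability $1-s$, where $s\le1/2$, and otherwise draw $Z$ afresh from $p_0$. Let $\alpha>0$ be the mass that $p_0\times p_Y$ gives to the zeros of $p$. Lemmas 2(i) and 5, with $\Delta\log(1/\Delta)\le1$, give
$$I(Z;Y_j)\ge H(X)+\mathbb E\log r(Z|Y_j)\ge R(\Delta)-\alpha s\log(1/\Delta)-Cs.$$
The pair $(Z,Y_{12})$ has law $(1-s)p+s\,p_0\times p_Y$. Therefore
$$I(X;Y_{12}|Z)=H(Z,Y_{12})-H(X,Y_{12})\ge\alpha s\log(1/s)-Cs.$$
Thus $\gamma\ge s\,[\alpha\log(\Delta^2/s)-C]$. Taking $s=\Delta^2e^{-(C+1)/\alpha}$ proves (a).

**Part (b).**

- *Setup:* Choose $y^*\in\mathbb T_a\setminus\mathbb T_{a'}$. Put $\sigma=\delta\Delta^{3/2}$, with $\delta\in(0,1]$ to be fixed below. Let $\Lambda$ output $z=x$, apart from the transitions
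$$\Lambda(a'|a,y^*)=\frac{\sigma}{r(a|y^*)},\qquad\Lambda(a|a',y^*)=\frac{\sigma}{r(a'|y^*)}.$$
For small $\Delta$ both are at most $1/2$. The matrices in Definition 5 are then symmetric, nonnegative and diagonally dominant, so $(r,\Lambda)$ is admissible.

- *Application of Theorem 3:* Since $P_{ZY_1}=P_{XY_1}$,
$$\eta\triangleq P(X=a,Z=a')=P(X=a',Z=a)\le P(X=a',Y_1=y^*)\le\Delta.$$
The event $\{X=Z=a,Y_1=y^*\}$ has probability at least $p(a,y^*)-2\Delta$, and $-\log\Lambda\ge\sigma$ on it. Adding the contributions of the two transitions gives
$$-\mathbb E\log\Lambda\ge c\sigma+\eta\log(c\Delta/\sigma^2).$$
Put $W=\mathbb E\log[r(X|Y_2)/r(Z|Y_2)]$, so that $H(Z|Y_2)\le W-\mathbb E\log r(X|Y_2)$. Then (2) and Lemma 5(i) give
$$\gamma\ge c\sigma+\eta\log\frac{c\Delta}{\sigma^2}-W-H(X|Z,\mathbf Y),\tag{8}$$
with constants independent of $\delta$.

- *Disjoint supports:* If $Z\notin\{a,a'\}$, then $X=Z$. Otherwise $X\in\{a,a'\}$, and $Y_{12}\in\mathbb T_X$ identifies it. Hence $H(X|Z,\mathbf Y)=0$. Also $W\le2\eta\log(C/\Delta)$, so
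$$\gamma\ge c\sigma+\eta\log(c/\delta^2).$$
A small fixed $\delta$ makes the logarithm nonnegative, which proves the claim.

- *Nested supports:* Now Lemma 5(ii) gives
$$r(a'|y)\le C\,r(a|y)\quad\text{for all }y,\tag{9}$$
so $W\le\eta\log(C/\Delta)$. Define
$$G=\{Y_1=y^*,\,Y_{12}\in\mathbb T_{a'}\},\qquad m=P(G,X=a),\qquad\beta=P(G,X=a,Z=a').$$
The variables $(Z,\mathbf Y)$ determine $X$ outside $G\cap\{Z\in\{a,a'\}\}$, an event of probability at most $m+\Delta$. On that event, apply Lemma 2(i) with probability $1-\Delta$ assigned to $X=Z$ and $\Delta$ to the other symbol. This gives
$$H(X|Z,\mathbf Y)\le(\eta+\beta)\log(1/\Delta)+2\Delta(m+\Delta).$$
For a small fixed $\delta$, the terms of (8) that contain $\eta$ again have a nonnegative sum. Hence
$$\gamma\ge c\sigma-\beta\log(1/\Delta)-2\Delta(m+\Delta).\tag{10}$$

- *Bound on $\beta$:* By (1), (4) and Lemma 5(i), the divergence of $P_{XZ\mathbf Y}$ from $P_{X\mathbf Y}\Lambda$ is at most $\gamma$. Apply Lemma 2(iii) to $\frac12\log(1/\Delta)$ times the indicator of $G\cap\{X=a,Z=a'\}$. We get
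$$\tfrac12\beta\log(1/\Delta)\le\gamma+Cm\sigma\Delta^{-1/2}\le\gamma+Cm\Delta.\tag{11}$$

- *Bound on $m$:* Let $m'=P(X=a,\,Y_1\in\mathbb T_{a'},\,Y_{12}\notin\mathbb T_{a'})$. The events $\{X=a,Y_1\in\mathbb T_{a'}\}$ and $\{X=a,Y_{12}\in\mathbb T_{a'}\}$ differ in probability by at most $\Delta$. Hence $m\le m'+\Delta$. We claim that
$$\gamma\ge c\Delta m'.\tag{12}$$

  Return to a code from the defining sequence, and let $P_n$ be the law of $(X^n,M_1,M_2)$. Write $r_j=r^n(x^n|y_j^n(m_j))$ and define
$$g(x^n)=\sum_{m_2}P_n(m_2)\,r_2,\qquad Q_n(x^n,m_1,m_2)=\frac{P_n(m_1)P_n(m_2)\,r_1r_2}{g(x^n)}.$$
Both are PMFs. Since $\mathbb E\log g(X^n)\le-nH(X)$,
$$D(P_n\|Q_n)\le\sum_{j=1}^2\big[H(M_j)-nH(X)-\mathbb E\log r_j\big].$$
Lemma 5(i) therefore gives $\limsup D(P_n\|Q_n)/n\le\gamma$.

  Let $V$ consist of $M_1$, $M_2$ and the sequence $X^n$ with $a$ and $a'$ merged. The set
$$J=\{t:X_t\in\{a,a'\},\ Y_{1,t}\in\mathbb T_{a'},\ Y_{12,t}\notin\mathbb T_{a'}\}$$
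is a function of $V$. Fix $t\in J$ and condition, under $Q_n$, on $V$ and all other source symbols. The odds of $X_t=a'$ against $X_t=a$ are
$$\frac{r(a'|Y_{1,t})}{r(a|Y_{1,t})}\cdot\frac{r(a'|Y_{2,t})}{r(a|Y_{2,t})}\cdot\frac{g(\dots,a,\dots)}{g(\dots,a',\dots)}.$$
By Lemma 5(ii) and (9), these factors are at least $c$, $c\Delta$ and $c$. So $X_t=a'$ has conditional probability at least $c\Delta$.

  Let $S$ count the $t\in J$ with $X_t=a'$. Revealing these symbols one at a time gives $\mathbb E_{Q_n}[e^{-S}|V]\le e^{-c\Delta|J|}$. Lemma 2(iii) then yields
$$D(P_n\|Q_n)\ge c\Delta\,\mathbb E_{P_n}|J|-\mathbb E_{P_n}S.$$
Along the sequence, $\liminf\mathbb E_{P_n}|J|/n\ge m'$. Also $\mathbb E_{P_n}S/n\to0$, because $P_{XY_{12}}=p$. This proves (12).

Combining (10)–(12) gives $C\gamma\ge c\sigma-C\Delta^2$, which proves (b).

**Part (c).** Let $q$ attain $R(\Delta)$. Use the correcting branch with probability $\phi=3\Delta/\rho$, and put $A=q-\phi p$, which is nonnegative for small $\Delta$. In the main branch, $U$ ranges over the tilings. If $y$ belongs to $n_y$ tilings, set
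$$P(u,x,Y_j=y)=\mathbf 1(y\in u)\,A(x,y)/n_y.$$
Over both branches, $P_{XY_j}=q$.

Given $(u,x)$, exactly one $y\in u$ has $p(x,y)>0$. Call $Y_j$ *wrong* if it takes another value. This event has conditional probability $O(\Delta)$ and total probability at most $\Delta$. Couple $Y_1,Y_2$ so that they are never both wrong. Lemma 2(ii) gives $I(Y_1;Y_2|X,U)=O(\Delta^2)$.

In Lemma 2(i) with reference $A(x|y)$, only the correcting branch contributes. As in Section IV-B, we get $I(X;U|Y_j)=O(\phi\Delta)$. Thus $\mathcal E=O(\Delta^2)$.

In the main branch, output $Y_{12}=Y_1$ if $Y_1=Y_2$. Otherwise output a symbol whose support contains $\mathbb S_{Y_1}\cup\mathbb S_{Y_2}$. In both cases $p(X,Y_{12})>0$. The resulting measure of $(X,Y_{12})$ is within $2\Delta$ of $A$, hence within $3\Delta=\phi\rho$ of $(1-\phi)p$. The correcting branch restores $p$ as in Section IV-B, and Lemma 1 proves (c).

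**Corollary 1.** The sets $\mathbb T_0,\mathbb T_1$ cover $\mathbb Y$. If they are equal, Theorem 1 applies. If they are disjoint or strictly nested, (a) and (b) apply.

Otherwise $\mathbb T_0\cap\mathbb T_1$, $\mathbb T_0\setminus\mathbb T_1$ and $\mathbb T_1\setminus\mathbb T_0$ are all nonempty. Each symbol of the first set is a tiling by itself, and one symbol from each of the other two sets also forms a tiling. So (a) and (c) apply. ∎

### E. Proof of Theorem 5

- *Setup:* Define
$$B=\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix},\qquad v=\binom1\lambda,\qquad f=B^{-1}v=\frac1{1-\kappa^2}\binom{1-\kappa\lambda}{\lambda-\kappa}>0.$$
Let $\zeta=v^{\mathsf T}f=(1+\lambda^2-2\kappa\lambda)/(1-\kappa^2)$. With $e=x\oplus y$ and $e'=z\oplus y$, put
$$r(x|y)=\frac{v(e)f(e)}{\zeta},\qquad\Lambda(z|x,y)=\frac{B(e,e')f(e')}{v(e)}.$$
Their product is $f(e)B(e,e')f(e')/\zeta$, so the pair is admissible.

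- *Converse:* Since $P_{ZY_1}=P_{XY_1}$, the terms containing $f$ cancel, and
$$\mathbb E\log\frac r\Lambda\ge2\Delta_1\log\lambda-\log\zeta-P(X\ne Z)\log\kappa.$$
Lemma 2(i) and the triangle inequality give
$$H(Z|Y_2)\le\log(1+\kappa)-[\Delta_2+P(X\ne Z)]\log\kappa.$$
Fano's inequality gives $H(X|Z,\mathbf Y)\le h(\Delta_{12})$. Substituting these in (2) proves (3).

  For (b), we have $R(\Delta)=\log2-h(\Delta)$. Choose $\lambda^2=\Delta_1/(1-\Delta_1)$ and $\kappa=\Delta_2/(1-\Delta_2)$. Eventually $\kappa<\lambda\le1$, and (3) becomes
$$\Gamma(\Delta_1,\Delta_2)\ge\log\frac{1-\kappa^2}{1-2\kappa\sqrt{\Delta_1(1-\Delta_1)}}=(2+o(1))\Delta_2\sqrt{\Delta_1}.$$

- *Achievability:* We use a test channel of the kind introduced in [4]. Let $U$ be the output of a binary symmetric channel with input $X$ and crossover probability $b=\sqrt{\Delta_1\Delta_2/(\Delta_1+\Delta_2)}$. Note that $b\to0$ and $\Delta_j/b\to0$.

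  If $X=U$, put $Y_1=Y_2=X$. If $X\ne U$, let the events $\{Y_j=U\}$ be disjoint, with probabilities $\Delta_j/b$. Then $X=U$ exactly when $Y_1=Y_2=U$, so the central decoder recovers $X$. Each side channel is binary symmetric with crossover probability $\Delta_j$.

  With $\theta=1-b+\Delta_j$,
$$I(X;U|Y_j)=h(\Delta_j)-\theta h(\Delta_j/\theta)=\int_\theta^1-\log(1-\Delta_j/s)\,ds\le\frac{b\Delta_j}{1-b}.$$
Lemma 2(ii) gives $I(Y_1;Y_2|X,U)\le(1+o(1))\Delta_1\Delta_2/b$. Hence
$$\mathcal E\le(2+o(1))\sqrt{\Delta_1\Delta_2(\Delta_1+\Delta_2)},$$
and Lemma 1 finishes the proof. ∎

*Remark.* The remote-source bound (7) cannot reach this order. With binary symmetric side channels of crossover probability $\Delta$, its right side exceeds $2R(\Delta)$ by at most
$$\max_{0\le s\le1/2}\big\{h(s)-2h(s+\Delta-2s\Delta)+2h(\Delta)\big\},$$
for every choice of $Z$. For small $s$, concavity of $h$ bounds the expression by $s\log(C(s+\Delta)^2/s)$. For $s$ bounded away from zero, it is negative once $\Delta$ is small. The maximum is therefore $O(\Delta^2)$.

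## V. Appendix

**Lemma 1 (from Theorem 2 of [1]).** Let $U$ be finite, let $P_{XY_i}\in N_{\Delta_i}$ for $i=1,2,12$, and let $X-(U,Y_1,Y_2)-Y_{12}$ be a Markov chain. Put
$$\mathcal E\triangleq I(X;U|Y_1)+I(X;U|Y_2)+I(Y_1;Y_2|X,U).$$
Then $R^I_{p_0}$ contains a tuple with these thresholds and rates $R_j=I(X;Y_j)+\varepsilon_j$, where $\varepsilon_j\ge0$ and $\varepsilon_1+\varepsilon_2=\mathcal E$.

*Proof.* Theorem 2 of [1] states that, for such marginals, the following conditions suffice:
$$R_j\ge I(X;Y_j,U),\qquad R_1+R_2\ge I(X;U)+I(X;\mathbf Y,U)+I(Y_1;Y_2|U).\tag{13}$$
Under the Markov chain, the last expression equals $I(X;Y_1,U)+I(X;Y_2,U)+I(Y_1;Y_2|X,U)$. Take $\varepsilon_1=I(X;U|Y_1)$ and $\varepsilon_2=\mathcal E-\varepsilon_1$. ∎

**Lemma 2 (Standard inequalities).**

(i) For any channel $\nu$, we have $H(X|Y)\le-\mathbb E\log\nu(X|Y)$ and $I(X;U|Y)\le\mathbb E\,D(P_{X|U,Y}\|\nu(\cdot|Y))$.

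(ii) $D(P\|Q)\le\sum(P-Q)^2/Q$. In particular, the indicators of disjoint events with probabilities $s_1,s_2<1$ have mutual information at most $s_1s_2/[(1-s_1)(1-s_2)]$.

(iii) $\mathbb E_P\psi\le D(P\|Q)+\log\mathbb E_Qe^\psi$ for every real function $\psi$.

**Definition 6 (Matched law and selector).** Let $P(u)$ be a PMF. Let channels $Q_j(x|y)$ and PMFs $\pi_{j,u}$ on $\mathbb Y$ satisfy $Q_1\pi_{1,u}=Q_2\pi_{2,u}=\mu_u>0$. The *matched law* is
$$P(u,x,y_1,y_2)=\frac{P(u)}{\mu_u(x)}\prod_{j=1}^2\pi_{j,u}(y_j)Q_j(x|y_j).\tag{14}$$
Under this law, $X$ given $(U,Y_j)$ has law $Q_j(\cdot|Y_j)$, and $Y_1,Y_2$ are independent given $(X,U)$. Hence $\mathcal E=0$.

A *selector* $\tau$, with $|\tau|\le1/2$, outputs $Y_{12}=Y_1$ with probability $\frac12+\tau(U,Y_1,Y_2)$, and $Y_{12}=Y_2$ otherwise. It gives
$$P_{XY_{12}}=\tfrac12(P_{XY_1}+P_{XY_2})+\Phi(\tau),\tag{15}$$
where $\Phi$ is the linear map
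$$\Phi(\tau)(x,y)=\sum_{u,y_1,y_2}\tau(u,y_1,y_2)P(u,x,y_1,y_2)\big[\mathbf 1(y=y_1)-\mathbf 1(y=y_2)\big].$$

**Lemma 3.** Suppose that the rows $p(\cdot|x)$ are distinct. Let $\mathcal L$ be the space of real matrices with zero row sums that vanish wherever $p$ does. There is a matched law with finite $U$, with $Q_j(x|y)=p(x|y)$, $\pi_{j,u}=\pi_u>0$ and $P_{XY_j}=p$, whose map $\Phi$ has range $\mathcal L$.

Consequently, there is $\rho>0$ such that every $p+\ell$ with $\ell\in\mathcal L$ and $\|\ell\|_{TV}\le\rho$ equals $P_{XY_{12}}$ for some selector.

*Proof.* The linear forms $L_x(\pi)=\sum_y\pi(y)p(x|y)$ are nonzero. They are pairwise nonproportional because the rows are distinct.

Suppose that $\sum_xk_x/L_x(\pi)=0$ for all positive PMFs $\pi$. By homogeneity, this holds on the positive orthant. Clearing denominators gives the polynomial identity $\sum_xk_x\prod_{x'\ne x}L_{x'}=0$. Evaluating it at a point where only $L_x$ vanishes shows that $k_x=0$.

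There are therefore finitely many positive PMFs $\pi_u$ for which the vectors $(1/L_x(\pi_u))_x$ span $\mathbb R^{\mathbb X}$. Give them small positive weights, and add one more positive PMF to make the average equal to $p_Y$.

Fix $y_1,y_2$ and vary $\tau(\cdot,y_1,y_2)$. By (14), the range of $\Phi$ contains $\delta_x\otimes(\delta_{y_1}-\delta_{y_2})$ whenever $p(x,y_1)p(x,y_2)>0$. These matrices span $\mathcal L$, and every $\Phi(\tau)$ lies in $\mathcal L$. A linear right inverse of $\Phi$ gives $\rho$. ∎

**Lemma 4 (Partial copy).** Let $Q>0$ be a PMF on a finite set. Let $\Lambda$ be a kernel such that $K(x,z)=Q(x)\Lambda(z|x)$ is symmetric and positive semidefinite. For every PMF $P$, there is a joint PMF $\Pi(x,z)$ with both marginals $P$ such that
$$\mathbb E_\Pi\log\frac{\Pi(Z|X)}{\Lambda(Z|X)}\le D(P\|Q).$$

*Proof.* The matrix $K$ is positive semidefinite and has no zero row, so its diagonal is positive. Its entries are nonnegative. Hence
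$$\tfrac12f^{\mathsf T}Kf-\sum_{x:P(x)>0}P(x)\log f(x)$$
attains a minimum over vectors $f$ that are positive on the support of $P$ and zero elsewhere. At the minimum, $f(x)(Kf)(x)=P(x)$.

Thus $\Pi(x,z)=f(x)K(x,z)f(z)$ has both marginals $P$, and $f^{\mathsf T}Kf=1$. The Cauchy–Schwarz inequality for $K$ gives
$$\mathbb E_Qf=f^{\mathsf T}K\mathbf 1\le\sqrt{(f^{\mathsf T}Kf)(\mathbf 1^{\mathsf T}K\mathbf 1)}=1.$$
By Jensen's inequality, $\mathbb E_P\log(fQ/P)\le0$. Therefore $D(\Pi\|K)=2\mathbb E_P\log f\le2D(P\|Q)$. By the chain rule, the quantity in the lemma equals $D(\Pi\|K)-D(P\|Q)$. ∎

**Lemma 5.** Suppose that $p$ has a zero and that $\Delta>0$ is small. Let $q$ attain $R(\Delta)$, and put $r(x|y)=q(x|y)$. Then:

(i) $H(X)+\mathbb E_{q'}\log r(X|Y)\ge R(\Delta)$ for every $q'\in N_\Delta$.

(ii) $r(x|y)\ge c$ if $p(x,y)>0$, and $c\Delta\le r(x|y)\le C\Delta$ if $p(x,y)=0$.

*Proof.* The PMF $q$ maximizes the concave function $H(X|Y)$ on $N_\Delta$, and $q_Y\ge c$. If $q$ had a zero, the derivative towards $(1-\Delta)p+\Delta\,p_0\times p_Y\in N_\Delta$ would be $+\infty$. So $q>0$. The gradient at $q$ is $-\log r$, and first-order optimality gives (i).

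In (ii), only the bound $r\ge c\Delta$ is not immediate from $|q-p|\le\Delta$. We have $\|q-p\|_{TV}=\Delta$. Otherwise, by convexity, $q$ would minimize $I(X;Y)$ among all PMFs with marginal $p_0$, giving $I_q=0$. This is impossible for small $\Delta$, since $I_p>0$. Hence $q-p\ge c\Delta$ in some cell $(x',y')$.

Let $p(x,y)=0$. Rows $x'$ and $x$ each contain a cell with $q>p$. They therefore contain cells $(x',y'')$ and $(x,y''')$ with $q<p$. Add a small amount to $q$ at $(x,y)$ and $(x',y'')$, and subtract it at $(x,y''')$ and $(x',y')$. This preserves the row sums and the distance from $p$. By (i),
$$r(x|y)\,r(x'|y'')\ge r(x|y''')\,r(x'|y')\ge c\Delta,$$
and so $r(x|y)\ge c\Delta$. ∎
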